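# A trichotomy for position-based scheduling under precedence constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the sequencing of $n$ unit-time jobs on a single machine under precedence constraints, where each job has an arbitrary weight for each position. We determine the complexity of this problem and of its polytope for every hereditary class of precedence orders. The worst-case size of a smallest linear extended formulation is polynomial, $2^{\Theta(\sqrt{n\log n})}$, or $2^{\Theta(n)}$, and four explicit families of orders decide which case occurs. We give algorithms with the corresponding running times. In the last two cases the problem is strongly NP-hard, and under the Exponential Time Hypothesis our exponents are optimal up to constant factors. We also introduce a parameter $\kappa$ of an individual order, defined by overlapping maximal antichains, and prove that the extension complexity always lies between $2^{\Omega(\kappa)}$ and $n^{O(\kappa+1)}$.

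**Keywords** scheduling · polyhedra · extended formulations · partial orders

## 1 Introduction

We consider unit-time jobs that are processed one after the other on a single machine, subject to precedence constraints. Putting a job into a position incurs a weight that may depend on both in an arbitrary way, and we seek a feasible sequence of least total weight. Without precedence constraints this is the assignment problem. Horváth and Kis (2020) proved that it becomes strongly NP-hard already for chains of length two, and they described facets of the polytope in that case. They proposed longer chains and general precedence constraints as the next cases to study.

Formally, let $P=(\mathcal J,\prec)$ be a partial order on $n$ jobs. A *schedule* is a bijection $\sigma:\mathcal J\to\{1,\dots,n\}$ such that $\sigma_u<\sigma_v$ whenever $u\prec v$. Given rational weights $w_{v,t}$, the problem $1|prec,p_j=1|\sum w_{j,\sigma_j}$ asks for a schedule that minimizes $\sum_v w_{v,\sigma_v}$. Let $Q(P)$ be the convex hull of the job-position incidence vectors of the schedules.

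The purpose of this paper is to find out which precedence constraints allow a compact linear description of $Q(P)$, and an efficient algorithm. Suborders are always induced, and a class of orders is *hereditary* if it is closed under isomorphism and under taking suborders. Four families turn out to be decisive:

- $D_k$ has jobs $a_1,\dots,a_k,b_1,\dots,b_k$, with the relations $a_i\prec b_i$ only.
- $H_k$ has the same jobs, with the relations $a_i\prec b_j$ for $i\le j$ only.
- $F_k$ consists of a chain of $k$ jobs and $k$ isolated jobs.
- $L_k=L_{k,k}$, where $L_{r,s}$ has $r$ layers of $s$ jobs each, and a job of layer $i$ precedes a job of layer $j$ if and only if $j\ge i+2$.

Our main result, Theorem 3, is summarized in Table 1. The bounds on formulations are unconditional. Throughout, running times omit a factor polynomial in the encoding length of the weights.

**Table 1** The three kinds of hereditary classes

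| The class contains | Smallest extended formulation (worst case) | Optimization |
|---|---|---|
| all $D_k$, or all $H_k$, or all $F_k$ | $2^{\Theta(n)}$ | strongly NP-hard, time $2^{O(n)}$ |
| all $L_k$, but no other complete family | $2^{\Theta(\sqrt{n\log n})}$ | strongly NP-hard, time $2^{O(\sqrt{n\log n})}$ |
| no complete family | polynomial | polynomial time |

In Section 3 we define the polytopes and the overlap number $\kappa$ of an order. In Section 4 we bound the extension complexity of $Q(P)$ from both sides in terms of $\kappa$, for every single order $P$. The formulation and the algorithm given there also apply to parallel machines. In Section 5 we prove the trichotomy and apply it to some specific classes.

## 2 Literature review

The hardness theorem of Horváth and Kis (2020) concerns the family $D_k$. Bessiere et al. (2011) study the feasibility version, in which each job has a list of allowed positions. They show that it is NP-hard in general, and polynomial if the lists are intervals. Deciding whether a word is a shuffle of given words is a special case with chain precedence constraints. It is NP-complete (Warmuth and Haussler, 1984), and W[2]-hard when parameterized by the number of chains (van Bevern et al., 2016). On the positive side, dynamic programming over down-sets (Schrage and Baker, 1978) is polynomial for orders of bounded width.

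Prot and Bellenguez-Morineau (2018) survey how the structure of the precedence constraints affects the complexity of classical scheduling problems. Amarilli and Paperman (2018) seek a classification in the opposite direction: the order is arbitrary, and the sequence must spell a word of a fixed regular language. We are not aware of an earlier classification of the orders for arbitrary position weights.

Several of our tools are known. The ordering of maximal antichains was studied by Behrendt (1988), and its maximal chains correspond to minimal interval extensions (Habib et al., 1991; see also Felsner et al., 1998). Lemma 1 and Proposition 1 belong to this theory, and the count in Lemma 2 is an order version of a bound of Balas and Yu (1989). We prove these statements for completeness. The passage from a dynamic program to a linear program follows Martin et al. (1990). Matching with conflicting edges is known to be NP-hard (Darmann et al., 2011). Encoding logarithmically many bits by a single choice is a familiar device in lower bounds (Lokshtanov et al., 2018). So is the use of Ramsey's theorem to find unavoidable substructures (Jansen and Marx, 2015; Chudnovsky et al., 2016).

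## 3 Problem formulation

### 3.1 Polytopes

We prove our upper bounds in a more general model. Suppose that there are $T$ time slots with nonnegative integer capacities $m=(m_1,\dots,m_T)$. A schedule assigns each job $v$ to a slot $\sigma_v$, with at most $m_t$ jobs in slot $t$, and with $\sigma_u<\sigma_v$ for $u\prec v$. Its incidence vector has $x_{v,t}=1$ if $\sigma_v=t$, and $x_{v,t}=0$ otherwise. Let $Q(P,m)$ be the convex hull of these vectors. The polytope $Q(P)$ is the case $T=n$, $m=(1,\dots,1)$.

An *extended formulation* of a polytope $Q$ is a system of linear equations and inequalities whose solution set is mapped onto $Q$ by a linear map. Its size is the number of inequalities, and the least possible size is the *extension complexity* $\operatorname{xc}(Q)$. This number does not increase when we pass to a face or to a linear image.

We use the following three results.

- For even $g$, the perfect matching polytope of the complete graph on $g$ nodes has extension complexity $2^{\Omega(g)}$ (Rothvoss, 2017).
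- The Exponential Time Hypothesis (ETH) implies that 3-SAT with $\ell$ clauses cannot be solved in time $2^{o(\ell)}$ (Impagliazzo et al., 2001).
- The maximal independent sets of a graph, and thus the maximal antichains of an order, can be listed with polynomial delay (Tsukiyama et al., 1977).

### 3.2 Maximal antichains

For an inclusion-wise maximal antichain $M$, let $M^-$ be the set of jobs that precede some job of $M$, and let $M^+$ be the set of jobs that succeed some job of $M$. The sets $M^-,M,M^+$ partition $\mathcal J$. For maximal antichains $M$ and $M'$ we write
$$M\le M'\quad\text{if no job of }M'\text{ precedes a job of }M. \tag{1}$$

A *sweep* with $r$ steps is a sequence $M_0<M_1<\dots<M_r$ of maximal antichains. The *overlap* of step $i$ is $S_i=M_{i-1}\cap M_i$. A step is *elementary* if no maximal antichain lies strictly between its two members. A sweep is *full* if no maximal antichain can be added to it. We prove the next lemma in the appendix.

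**Lemma 1** *The following statements hold for maximal antichains.*

a) *The relation $\le$ is a partial order, and each of $M^-\subseteq M'^-$ and $M'^+\subseteq M^+$ is equivalent to $M\le M'$.*

b) *If $M\le N\le M'$, then $M\cap M'\subseteq N$.*

c) *If $M\le M'$ and an antichain $A$ is disjoint from $M^-\cup M'^+$, then there is a maximal antichain $N\supseteq A$ with $M\le N\le M'$.*

d) *If the step $M<M'$ is elementary, then every job of $M\setminus M'$ precedes every job of $M'\setminus M$. At most $n$ elementary steps start at any given $M$.*

e) *Every job lies in some member of a full sweep.*

**Definition 1** The *overlap number* $\kappa(P)$ is the largest $k\ge0$ such that $P$ has a sweep with $k$ steps in which every overlap has at least $k$ jobs.

The overlap number is smaller than the width, and it can be much smaller. For instance, it is zero for a weak order, that is, for a series composition of antichains.

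**Lemma 2** *If $D_k$ is a suborder of $P$, then $\kappa(P)\ge k-1$. Otherwise, $P$ has at most $(n+1)^{k-1}$ maximal antichains.*

*Proof* Given a copy of $D_k$, let $A_i=\{b_1,\dots,b_i,a_{i+1},\dots,a_k\}$, and extend $A_0$ to a maximal antichain $M_0$. If $A_{i-1}\subseteq M_{i-1}$, then $A_i$ is disjoint from $M_{i-1}^-$. We apply Lemma 1c) with the set of maximal jobs as $M'$, and obtain $M_i\supseteq A_i$ with $M_{i-1}\le M_i$. The two antichains differ because $a_i\prec b_i$, and they share at least $k-1$ jobs. This proves the first statement.

For a maximal antichain $M$, choose a minimal set $Y\subseteq M$ such that every job of $M^-$ precedes a job of $Y$. Each job of $Y$ has a predecessor that precedes no other job of $Y$. Together with $Y$, these predecessors induce $D_{|Y|}$. Hence $|Y|<k$ if $D_k$ is not a suborder. The set $Y$ determines $M^-$, which determines $M$ by Lemma 1a). □

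## 4 Problem $1|prec,p_j=1|\sum w_{j,\sigma_j}$ for an arbitrary order

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Let $P$ be an order on $n\ge2$ jobs, and let $\kappa=\kappa(P)$. Then $\operatorname{xc}(Q(P))\le n^{C(\kappa+1)}$, and an optimal schedule can be found in time $n^{O(\kappa+1)}$. If $\kappa\ge C$, then $\operatorname{xc}(Q(P))\ge2^{c\kappa}$.*

*Sketch of the proof* Every schedule follows a full sweep. At a step with a small overlap, there are few possibilities for the set of finished jobs. Between two such steps, we guess when each of the intermediate steps is taken, and an assignment problem remains (Section 4.1). Conversely, every elementary step can enforce a conflict between two assignments, and large overlaps carry information from one step to another (Sections 4.2 and 4.3).

### 4.1 An extended formulation

**Theorem 2** *Let $P$ have $\mu$ maximal antichains. Let $s,\rho\ge1$ be integers such that every sweep with $\rho$ steps has an overlap of fewer than $s$ jobs. Then, for all capacities $m$, the polytope $Q(P,m)$ has an extended formulation of size*
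$$\big(\mu\,2^s\,(2nT)^{\rho}\big)^{O(1)}. \tag{2}$$
*A schedule of minimum weight, if there is any schedule, can be found in time bounded by (2).*

We first show that a schedule follows a sweep.

**Proposition 1** *For every schedule there are maximal antichains $A_1\le\dots\le A_T$ such that $A_t$ contains the jobs of slot $t$.*

*Proof* Let $U_t$ be the down-set of the jobs whose predecessors are all in slots before $t$, and let $A_t$ be the set of maximal jobs of $U_t$. A job of $U_t$ that is scheduled in slot $t$ or later has no successor in $U_t$, so it belongs to $A_t$. In particular, $A_t$ contains the jobs of slot $t$.

For $v\notin U_t$, take a minimal job $v'\preceq v$ outside $U_t$. It has a predecessor $u$ in slot $t$ or later. By minimality $u\in U_t$, hence $u\in A_t$ and $u\prec v$. Thus $A_t$ is a maximal antichain of $P$, and $A_t^+=\mathcal J\setminus U_t$. Since $U_t$ grows with $t$, Lemma 1a) completes the proof. □

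Call a step *thin* if its overlap has fewer than $s$ jobs. Let $\mathcal I$ consist of $\emptyset$, $\mathcal J$, and the sets
$$M'^-\cup Z,\qquad\text{where }M<M'\text{ is a thin elementary step and }Z\subseteq M\cap M'.$$
All these sets are down-sets, and $|\mathcal I|\le2+\mu n2^{s}$.

We build an acyclic network on the nodes $(I,t)$ with $I\in\mathcal I$ and $0\le t\le T$. The source is $(\emptyset,0)$ and the sink is $(\mathcal J,T)$. For $I\subseteq I'$ and $t<t'$, an arc from $(I,t)$ to $(I',t')$ is specified by

- a sweep $N_1<\dots<N_d$ with elementary steps, where $1\le d\le\rho$, and
- integers $t=t_0\le t_1\le\dots\le t_d=t'$.

The arc *allows* a job $v\in I'\setminus I$ in the slots of the intervals $(t_{i-1},t_i]$ for which $v\in N_i$. An *assignment* of the arc puts every job of $I'\setminus I$ into an allowed slot and respects the capacities. We delete the arcs that have no assignment.

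By Lemma 1d), there are at most $|\mathcal I|^2\rho\mu n^{\rho-1}(T+1)^{\rho+1}$ arcs. After listing the maximal antichains, we can therefore construct the network within the bound (2).

**Proposition 2** *The schedules are exactly the maps obtained by choosing a source-sink path and one assignment for each of its arcs.*

*Proof* Such a map assigns every job once and respects the capacities. Let $u\prec v$. If the two jobs are assigned by different arcs, then the arc of $u$ comes first, because $\mathcal I$ consists of down-sets. If they are assigned by the same arc, as members of $N_i$ and $N_j$ respectively, then $i<j$ by (1). Hence the map is a schedule.

Conversely, take a schedule, and extend the distinct antichains of Proposition 1 to a full sweep $M_0<\dots<M_r$. There are integers $0=t_0\le\dots\le t_{r+1}=T$ such that the jobs in the slots $(t_i,t_{i+1}]$ belong to $M_i$. Let $I_i$ be the set of jobs in the first $t_i$ slots. We claim that
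$$M_i^-\subseteq I_i\subseteq M_i^-\cup S_i\qquad(1\le i\le r).$$
Indeed, a job outside $I_i$ lies in some $M_j$ with $j\ge i$, so it is not in $M_i^-$. A job of $I_i$ lies in some $M_j$ with $j<i$, so it is not in $M_i^+$. If it is in $M_i$, then it is also in $M_{i-1}$ by Lemma 1b).

It follows that $I_i\in\mathcal I$ whenever step $i$ is thin. Cut the sweep at all thin steps. By the hypothesis of Theorem 2, each piece $M_a<\dots<M_b$ has at most $\rho$ members. If $t_a=t_{b+1}$, then the nodes $(I_a,t_a)$ and $(I_{b+1},t_{b+1})$ coincide. Otherwise the piece defines an arc between them, and the schedule restricts to an assignment of this arc. □

*Proof (Theorem 2)* Let $\lambda\ge0$ be a unit source-sink flow in the network. For each arc $e$ from $(I,t)$ to $(I',t')$, introduce variables $y^e_{v,\tau}\ge0$ for its allowed job-slot pairs, and put $y^e_{v,\tau}=0$ for all other pairs. We require
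$$\sum_\tau y^e_{v,\tau}=\lambda_e\quad(v\in I'\setminus I),\qquad \sum_v y^e_{v,\tau}\le m_\tau\lambda_e\quad(t<\tau\le t'),\qquad x=\sum_e y^e. \tag{3}$$
By Proposition 2, every schedule gives a solution.

Conversely, consider any solution. If $\lambda_e=0$, then $y^e=0$. If $\lambda_e>0$, then $y^e/\lambda_e$ is a convex combination of assignments of $e$, by the integrality of transportation polytopes. Write $\lambda$ as a convex combination of paths $\pi$ with coefficients $\alpha_\pi>0$. Then
$$x=\sum_\pi\alpha_\pi\sum_{e\in\pi}y^e/\lambda_e .$$
Each inner sum is a convex combination of sums of assignments along $\pi$, so it lies in $Q(P,m)$ by Proposition 2. Thus we have an extended formulation of size (2).

To optimize, solve the transportation problem of each arc, and find a shortest source-sink path with the optimal values as arc lengths. □

### 4.2 Assignments with conflicts

A *conflict instance* $\Gamma$ of size $g$ is a bipartite graph between $2g$ *tokens* and $2g$ *ports*, where the ports are split into $g$ pairs. Every edge is red or blue, and parallel edges have different colours. A *solution* is a perfect matching in which no pair has both of its ports covered by red edges. Let $Q(\Gamma)$ be the convex hull of the incidence vectors of the solutions.

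**Lemma 3**

a) *For every even $g\geq 2$ there is an instance $\Gamma$ of size $g$ such that the perfect matching polytope of the complete graph on $g$ nodes is a linear image of $Q(\Gamma)$.*

b) *Given a 3-SAT formula with $\ell$ clauses and $g\ge3\ell$, one can construct, in time polynomial in $g$, an instance of size $g$ that has a solution if and only if the formula is satisfiable.*

*Proof* a) For each node $v$, create a pair of ports $(z_v,z'_v)$ and a token $f_v$. Join $f_v$ to $z'_v$ by a blue edge, and to every $z_u$ with $u\ne v$ by a red edge. Add $g/2$ tokens joined to all ports $z_v$ by blue edges, and $g/2$ tokens joined to all ports $z'_v$ by red edges.

In a solution, the set $U$ of nodes $u$ for which $z_u$ is covered by a red edge has $g/2$ elements. For $u\in U$, the port $z'_u$ is covered by a blue edge, so it is matched to $f_u$. Hence the ports $z_u$, $u\in U$, are matched to distinct tokens $f_v$ with $v\notin U$. The corresponding pairs $\{u,v\}$ form a perfect matching of the nodes. Every perfect matching arises in this way, if we let $U$ contain one end of each of its edges. The required map gives the edge $\{u,v\}$ the sum of the coordinates of $f_vz_u$ and $f_uz_v$.

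b) Create a pair $(z_o,z'_o)$ for each occurrence $o$ of a literal. For a variable with occurrences $o_1,\dots,o_d$, create tokens $f_1,\dots,f_d$. Join $f_i$ to $z_{o_i}$ by an edge labelled *true*, and to $z_{o_{i+1}}$ by an edge labelled *false*, with indices modulo $d$. The two perfect matchings of this cycle represent the two truth values. At $z_o$, the edge whose label falsifies the literal is red, and the other edge is blue.

For a clause with $d$ occurrences, create $d$ tokens, each joined to all the $d$ ports $z'_o$ of the clause. The edges of the first token are red, and the others are blue. A perfect matching is a solution exactly if the first token of each clause selects a true literal. Finally, pad the instance to size $g$ with pairs that are joined to two new tokens by blue edges. □

Next we realize conflicts by precedence constraints. A *gadget of order $h$* has a linearly ordered set of positions, called its *window*, and $h$ pairs of ports. Each port *owns* some positions, each of them red or blue, and no position has two owners. The gadget also has jobs, $2h$ fewer than positions. Each job is *early*, *late* or *neutral*, and has a list of positions in the window.

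A *placement* puts the jobs on distinct positions of their lists, so that every early job is before every late job, and only owned positions stay vacant. We require two properties.

- (G1) Every placement leaves exactly one position of each port vacant, and in no pair are both vacant positions red.
- (G2) Every colouring of the ports without a red-red pair is the colouring of the vacant positions in some placement.

**Lemma 4**

a) *There is a gadget of order 1 with one early job, one late job and no neutral job.*

b) *For every $h\ge1$ there is a gadget of order $h$ with $h2^h$ early jobs, $h2^h$ late jobs and $2h2^h$ neutral jobs.*

*Proof* a) The window is $1,2,3,4$. The early job has the list $\{1,3\}$, and the late job has the list $\{2,4\}$. One port owns the red position 1 and the blue position 3. The other owns the red position 4 and the blue position 2. The three placements leave $\{3,4\}$, $\{3,2\}$ and $\{1,2\}$ vacant, which gives (G1) and (G2).

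b) Let $\Theta$ be the family of the $2^h$ sets that contain exactly one port of each pair. A *row* is a pair $(z,\theta)$ with $z\in\theta\in\Theta$. Each port owns one blue position. Each row $(z,\theta)$ has four further positions $p_1,\dots,p_4$, of which $p_1$ is a red position of $z$ and the others have no owner. Let $p_5$ denote the blue position of $z$. The row has four jobs, and the $i$th of them has the list $\{p_i,p_{i+1}\}$. The first job is early, the third is late, and the other two are neutral.

The window starts with the positions $p_1$ of all rows. Then, for each $\theta\in\Theta$ in turn, come the positions $p_2$ of the rows with this $\theta$, followed by their positions $p_4$. The window ends with all positions $p_3$ and all blue positions.

In a placement, each of $p_2,p_3,p_4$ holds exactly one job. Hence the jobs of a row occupy either $p_1,\dots,p_4$ or $p_2,\dots,p_5$. In the second case we call the row *shifted*. At most one row of a port is shifted, since its rows share $p_5$. If one is shifted, the port has a single vacant position, which is red. Otherwise only its blue position is vacant.

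If $(z,\theta)$ and $(z',\theta')$ are shifted and $\theta$ comes before $\theta'$, then the late job of the first row is before the early job of the second. Therefore all shifted rows have the same $\theta$, which proves (G1). For (G2), choose $\theta$ containing all red ports, and shift exactly the rows $(z,\theta)$ with $z$ red. Then every early job is before every late job. □

### 4.3 Embedding a conflict instance

A *frame of size $g$* in $P$ consists of a sweep $M_0<\dots<M_r$ that covers all jobs, gadgets of total order $g$ attached to distinct steps, and $2g$ *tracks*. They must satisfy the following conditions.

- The jobs of the gadget at step $i$ are jobs of $P$. The early ones lie in $M_{i-1}$, the late ones in $M_i$, and the neutral ones in $S_i$. Every early job precedes every late job of this gadget in $P$.
- A track is a sequence of distinct jobs in which any two consecutive jobs lie in a common member of the sweep. It contains a job of $S_i$ for every step $i$ that has a gadget.
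- No job is used twice among the gadgets and the tracks.

A track will behave like a single job that is free to enter any window.

**Lemma 5** *Given a frame of size $g$ in $P$ and a conflict instance $\Gamma$ of size $g$, one can construct in polynomial time a list of positions for each job with the following property. The face of $Q(P)$ defined by $x_{v,t}=0$, for all $t$ outside the list of $v$, is mapped onto $Q(\Gamma)$ by a linear map.*

*Proof* Identify the port pairs of $\Gamma$ with those of the gadgets, and the tokens with the tracks. We arrange the positions in consecutive blocks $Z_0,W_1,Z_1,\dots,W_r,Z_r$. The block $W_i$ is the window of the gadget at step $i$, and it is empty if there is no such gadget. The jobs of a gadget keep their lists.

For each job outside the gadgets and tracks, choose an $M_i$ that contains it, and create a position in $Z_i$ as its only allowed position. For any two consecutive jobs of a track, choose an $M_i$ that contains both. Create a *link position* in $Z_i$, and put it on the lists of these two jobs. Each track has one link position fewer than jobs, and the windows have $2g$ more positions than the gadgets have jobs. So there are exactly $n$ positions.

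For each track $f$ and each step $i$ with a gadget, fix a job $u(f,i)\in S_i$ of the track. For every edge $fz$ of $\Gamma$, with $z$ in the gadget at step $i$, add to the list of $u(f,i)$ the positions of $z$ that have the colour of this edge. Our linear map gives the edge the sum of $x_{u(f,i),t}$ over these positions $t$.

Consider a schedule that obeys the lists. The link positions of a track are filled by all but one of its jobs. The remaining job is on an owned position of a window. The jobs of each gadget form a placement, and the positions they leave vacant are filled by track jobs. By (G1), the image of the schedule is a solution of $\Gamma$.

Conversely, take a solution of $\Gamma$, and use (G2) to choose placements with the colours of its edges. If $f$ is matched to a port at step $i$, put $u(f,i)$ on the vacant position of that port. Each job before $u(f,i)$ in the track takes the link position it shares with the next job. Each job after $u(f,i)$ takes the one it shares with the previous job. Put the remaining jobs on their only allowed positions.

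This gives a bijection that obeys the lists, and all jobs in $Z_i$ belong to $M_i$. Cut $W_i$ immediately after its last early job. The jobs before the cut belong to $M_{i-1}$, and those after it belong to $M_i$. Hence the sequence splits into consecutive segments contained in $M_0,M_1,\dots,M_r$. By (1) it is a schedule, and its image is the given solution. □

**Lemma 6** *Given a full sweep with $2g$ consecutive steps whose overlaps have at least $4g$ jobs each, one can find a frame of size $g$ in polynomial time.*

*Proof* For each of these steps choose $a_i\in M_{i-1}\setminus M_i$ and $b_i\in M_i\setminus M_{i-1}$. By Lemma 1d), $a_i\prec b_i$. By Lemma 1b), the jobs $a_i$ are distinct, and so are the jobs $b_i$. Thus the $2g$ arcs $(a_i,b_i)$ form disjoint directed paths, and we can select $g$ arcs without a common job. At their steps we attach the gadget of Lemma 4a), with early job $a_i$ and late job $b_i$.

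Each of the $2g$ overlaps still has at least $2g$ jobs outside the gadgets. Start the tracks with $2g$ such jobs in the first overlap, and proceed step by step. Suppose that all tracks end in $S_i$. To each track whose last job is not in $S_{i+1}$, append a job of $S_{i+1}$ that is neither in a gadget nor the last job of another track. There are enough such jobs, and the old and the new last job both lie in $M_i$. By Lemma 1b), the old last job lies in no later overlap, so no job is used twice. The sweep covers all jobs by Lemma 1e). □

*Proof (Theorem 1)* By Lemma 2, $D_{\kappa+2}$ is not a suborder of $P$, and so $\mu\le(n+1)^{\kappa+1}$. We list the maximal antichains and compute $\kappa$ by longest path computations among them. Theorem 2 with $s=\rho=\kappa+1$ gives both upper bounds.

For the lower bound, let $g$ be the largest even integer with $4g\le\kappa$. Extend a sweep that witnesses $\kappa$ to a full sweep. By Lemma 1b), subdividing a step does not shrink the overlaps, so Lemma 6 yields a frame of size $g$. By Lemmas 5 and 3a), a face of $Q(P)$ is mapped linearly onto the perfect matching polytope on $g$ nodes. Rothvoss's theorem gives $\operatorname{xc}(Q(P))\ge2^{\Omega(\kappa)}$. □

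**Corollary 1** *If $P$ consists of $q$ disjoint chains of arbitrary lengths, then Theorem 1 holds with $\kappa=\min\{q-1,\,n-q\}$.*

*Proof* A maximal antichain has one job from each chain. So a sweep has at most $n-q$ steps, and an overlap has at most $q-1$ jobs. Advancing by one job at a time attains both bounds. □

*Remark 1* On any number of identical parallel machines, suppose that the cost of each unit-time job is a nondecreasing function of its completion time. Then $T=n$ slots suffice, and Theorem 2 minimizes the total cost in time $n^{O(\kappa+1)}$.

## 5 Problem $1|prec,p_j=1|\sum w_{j,\sigma_j}$ for a hereditary class

For a class $\mathcal C$, let $\operatorname{xc}_{\mathcal C}(n)$ be the maximum of $\operatorname{xc}(Q(P))$ over the orders $P\in\mathcal C$ with at most $n$ jobs. In this section the hidden constants may depend on $\mathcal C$.

**Theorem 3** *Let $\mathcal C$ be a hereditary class of orders, and restrict the problem to orders from $\mathcal C$.*

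i) *If $\mathcal C$ contains all $D_k$, or all $H_k$, or all $F_k$, then $\operatorname{xc}_{\mathcal C}(n)=2^{\Theta(n)}$. The problem can be solved in time $2^{O(n)}$, but not in time $2^{o(n)}$ unless ETH fails.*

ii) *If i) does not apply and $\mathcal C$ contains all $L_k$, then $\operatorname{xc}_{\mathcal C}(n)=2^{\Theta(\sqrt{n\log n})}$. The problem can be solved in time $2^{O(\sqrt{n\log n})}$, but not in time $2^{o(\sqrt{n\log n})}$ unless ETH fails.*

iii) *Otherwise $\kappa$ is bounded on $\mathcal C$, $\operatorname{xc}_{\mathcal C}(n)$ is bounded by a polynomial, and the problem can be solved in polynomial time.*

*In cases i) and ii) it is NP-hard to decide whether the optimum is zero, even for weights in $\{0,1\}$.*

*Sketch of the proof* If members of the first three families are excluded, then only boundedly many jobs can stay in a sweep for long. This limits the length of a sweep with large overlaps, and it forces such a sweep to contain a large $L_k$ (Section 5.1). In a layered order, a single step can enforce logarithmically many conflicts, which gives the matching lower bound in case ii) (Section 5.2).

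### 5.1 Excluding the four families

Fix $k\ge2$. By Ramsey's theorem there is an $R$ such that every 4-colouring of the pairs of an $R$-element set has a monochromatic subset of $2k-1$ elements. In Lemmas 7–9 we assume that none of $D_k,H_k,F_k$ is a suborder of $P$.

**Lemma 7** *Let $M_0<\dots<M_r$ be a sweep with $r\ge R$, and let $B\subseteq M_0$ and $B'\subseteq M_r$ have at least $k$ jobs each. Then some job of $B$ precedes some job of $B'$. In particular, $|M_0\cap M_r|<k$.*

*Proof* Since $M_i\not\le M_{i-1}$, there are $a_i\in M_{i-1}$ and $b_i\in M_i$ with $a_i\prec b_i$. For $i<j$, neither $a_j$ nor $b_j$ precedes $a_i$ or $b_i$, by (1). Colour the pair $i<j$ by the first applicable statement among
$$a_i\prec a_j,\qquad b_i\prec b_j,\qquad a_i\prec b_j,\qquad\text{none of these}.$$
Take a monochromatic set of $2k-1$ indices.

Suppose it has the third or the fourth colour, and let $i<j$ belong to it. Then $b_i\preceq a_j$ is impossible, as it implies $a_i\prec a_j$. Each of the equalities $a_j=a_i$, $b_j=a_i$ and $b_j=b_i$ would make $a_j$ or $b_j$ precede $b_i$. Thus the chosen jobs are distinct, and they induce $H_{2k-1}$ or $D_{2k-1}$, a contradiction.

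Hence the colour is one of the first two, and the members of the sweep contain jobs $v_1\prec\dots\prec v_{2k-1}$. By (1), none of them precedes a job of $B$. If no $u\in B$ satisfied $u\preceq v_k$, then $k$ jobs of $B$ together with $v_1,\dots,v_k$ would induce $F_k$. So $u\preceq v_k$ for some $u\in B$, and $u\ne v_k$ because $v_{k-1}\prec v_k$. Symmetrically, $v_k\prec u'$ for some $u'\in B'$. Thus $u\prec u'$. The last statement follows by taking $B=B'=M_0\cap M_r$. □

**Lemma 8** *If a sweep has $\rho\ge1$ steps and all its overlaps have at least $s\ge2k$ jobs, then $\rho<2Rn/s$.*

*Proof* Each of $M_0,M_R,M_{2R},\dots$ has at least $s$ jobs. By Lemmas 1b) and 7, each of them shares fewer than $k$ jobs with the union of the earlier ones. Therefore $n\ge(\lfloor\rho/R\rfloor+1)s/2>\rho s/(2R)$. □

**Lemma 9** *If $L_k$ is not a suborder of $P$ either, then $\kappa(P)$ is bounded by a function of $k$.*

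*Proof* Let $q=(k-1)R+1$. Let $b$ be so large that applying the bipartite Ramsey theorem to each pair among $q$ sets of size $b$, one pair after the other, leaves sets of size $k$. Suppose that $\kappa(P)\ge qb$. In a witnessing sweep choose disjoint sets $B_i\subseteq S_i$ of size $b$, for $i=1,\dots,q$.

For $i<j$ we have $B_i\subseteq M_i$ and $B_j\subseteq M_{j-1}$, so no job of $B_j$ precedes a job of $B_i$. By the choice of $b$, we can shrink the sets to size $k$ so that for all $i<j$ one of two cases holds. Either every job of $B_i$ precedes every job of $B_j$, written $B_i\prec B_j$, or $B_i\cup B_j$ is an antichain. The second case holds for $j=i+1$, since both sets lie in $M_i$. By Lemma 7, the first case holds for $j>i+R$.

Put $i_1=1$, and let $i_{d+1}$ be the largest $j\le q$ for which $B_{i_d}\cup B_j$ is an antichain. As long as $i_d<q$, we have $i_d<i_{d+1}\le i_d+R$. By the choice of $q$, we obtain $i_1<\dots<i_k$. Consecutive sets in $B_{i_1},\dots,B_{i_k}$ form antichains, while $B_{i_d}\prec B_{i_e}$ for $e\ge d+2$ by the maximality of $i_{d+1}$. These sets induce $L_k$, a contradiction. □

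### 5.2 Layered orders

**Lemma 10** *Let $h\ge1$ and $g=h2^h$. The order $L_{2^h+2,\,6g}$ has a frame of size $g$, which can be constructed in time polynomial in $g$. If $n$ is its number of jobs, then $g=\Theta(\sqrt{n\log n})$.*

*Proof* Put $q=2^h$, and denote the layers by $B_0,\dots,B_{q+1}$. The maximal antichains are $M_i=B_i\cup B_{i+1}$ for $i=0,\dots,q$. They form a sweep with $S_i=B_i$.

To each step $i$ attach the gadget of Lemma 4b), with $g$ early jobs from $B_{i-1}$, $g$ late jobs from $B_{i+1}$, and $2g$ neutral jobs from $B_i$. Each layer has to supply at most $4g$ jobs to the gadgets, so these choices can be made disjoint. From the remaining jobs we form $2g$ tracks, each with one job from each of $B_1,\dots,B_q$. The total order of the gadgets is $qh=g$. Finally, $n=6g(2^h+2)=\Theta(h4^h)$, and hence $n\log n=\Theta(g^2)$. □

*Proof (Theorem 3)* i) Two distinct maximal antichains share fewer than $n$ jobs, and $\mu\le2^n$. So the upper bounds follow from Theorem 2 with $s=n$ and $\rho=1$.

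For the lower bounds let $k=4g+1$. In $D_k$ and in $H_k$, the sets $\{b_1,\dots,b_i,a_{i+1},\dots,a_k\}$, $0\le i\le k$, form a full sweep. In $F_k$ we get a full sweep by adding each job of the chain in turn to the set of isolated jobs. In all three cases there are at least $4g$ steps, and each overlap has at least $4g$ jobs. By Lemma 6, for every $g$ the class contains an order with $n=8g+2$ jobs and an explicit frame of size $g$.

Lemmas 5 and 3a) and Rothvoss's theorem now give $\operatorname{xc}_{\mathcal C}(n)=2^{\Omega(n)}$. For a formula with $\ell$ clauses, take $g=3\ell$ and apply Lemmas 3b) and 5. Let $w_{v,t}=0$ if $t$ is on the list of $v$, and $w_{v,t}=1$ otherwise. The optimum is zero if and only if the formula is satisfiable. Since $n=O(\ell)$, we obtain NP-hardness and the bound under ETH.

ii) Each family is increasing with respect to taking suborders, and $\mathcal C$ is hereditary. So there is a $k\ge2$ such that no member of $\mathcal C$ has $D_k$, $H_k$ or $F_k$ as a suborder. By Lemma 2, $\mu\le(n+1)^{k-1}$. By Lemma 8, Theorem 2 applies with
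$$s=\max\big\{2k,\ \lceil\sqrt{n\log n}\,\rceil\big\},\qquad\rho=\lceil2Rn/s\rceil .$$
The bound (2) becomes $2^{O(s+\rho\log n)}=2^{O(\sqrt{n\log n})}$.

The class contains all orders of Lemma 10, and the sizes of consecutive ones differ by a bounded factor. Arguing as in i), we get $\operatorname{xc}_{\mathcal C}(n)=2^{\Omega(\sqrt{n\log n})}$. For a formula with $\ell$ clauses, choose the least $h$ with $g=h2^h\ge3\ell$. Then $\sqrt{n\log n}=O(\ell)$, and the same reduction gives NP-hardness and the bound under ETH.

iii) Now there is a $k\ge2$ such that no member of $\mathcal C$ has $D_k$, $H_k$, $F_k$ or $L_k$ as a suborder. The claims follow from Lemma 9 and Theorem 1. □

*Remark 2* Both bounds of Theorem 1 are attained up to constant factors in the exponent. The order $D_k$ has $\kappa=k-1$ and extension complexity $2^{O(k)}$. The orders of Lemma 10 have $\kappa=2^h$ and extension complexity $2^{\Omega(h2^h)}=n^{\Omega(\kappa)}$.

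### 5.3 Special cases

**Corollary 2** *Let $\mathcal C$ be the class of orders that do not have a fixed nonempty order $P_0$ as a suborder. If $P_0$ has at most one comparable pair, then $\mathcal C$ belongs to case iii). Otherwise it belongs to case i).*

*Proof* A 2-chain together with any number of isolated jobs is a suborder of a member of each family. This is clear for $D_k$ and $F_k$. In $H_k$ take $b_1$ and all the jobs $a_i$. In $L_k$ take the second layer, and one job from each of the first and third layers. This proves the first statement.

A suborder of $D_k$ with at least two comparable pairs contains $D_2$, which is not a suborder of any $F_k$. So in the second case $\mathcal C$ contains all $D_k$ or all $F_k$. □

All three cases occur for a simple queueing rule. Suppose that each job $v$ arrives in an integer period $r_v$, and may overtake only jobs that arrived at most $d$ periods earlier. That is, $u\prec v$ if and only if $r_v-r_u>d$. Let $\mathcal C_d$ be the hereditary class of these orders, for an integer $d\ge0$.

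**Corollary 3** *The class $\mathcal C_0$ belongs to case iii), each class $\mathcal C_d$ with $d\ge1$ belongs to case ii), and their union belongs to case i).*

*Proof* The class $\mathcal C_0$ excludes a 2-chain with an isolated job, so Corollary 2 applies.

Let $d\ge1$. Giving period $id$ to layer $i$ shows that $L_k\in\mathcal C_d$. We have $D_2\notin\mathcal C_d$, since $a_1\prec b_1$ and $a_2\prec b_2$ imply $a_1\prec b_2$ or $a_2\prec b_1$. We have $F_3\notin\mathcal C_d$, since the periods of the ends of a 3-chain differ by more than $2d$. Also $H_{d+2}\notin\mathcal C_d$, since its jobs $a_i$ need distinct periods, while an antichain has at most $d+1$ of them.

Finally, the periods $r_{a_i}=i$ and $r_{b_j}=j+k+1$ show that $H_k\in\mathcal C_k$. □

## 6 Conclusions, final remarks and future work

We have classified all hereditary classes of precedence orders for position-based scheduling. Unless P = NP, such a class admits a polynomial algorithm exactly when its polytopes have compact extended formulations. In that case the problem reduces to a shortest path problem whose arc lengths are optimal values of assignment problems.

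Our lower bounds on formulations come from mapping a face of $Q(P)$ onto a perfect matching polytope. A recent preprint (OpenAI, 2026) proves that exact semidefinite lifts of the perfect matching polytope on $g$ nodes also need size $2^{\Omega(g)}$. Given that result, the size bounds of Theorems 1 and 3 hold for semidefinite lifts as well.

For an individual order, Theorem 1 leaves a factor of $\log n$ between the exponents. By Remark 2, closing this gap requires a finer parameter than $\kappa$. A natural first case is that of a few 2-chains together with many isolated jobs. It would also be useful to describe the facets that the formulation (3) induces in the original variables, since they could serve as cutting planes for general precedence constraints.

## 7 Appendix

### 7.1 Proof of Lemma 1

*Proof (statement a))* By (1), $M\le M'$ means that $M\cap M'^+=\emptyset$, that is, $M\subseteq M'^-\cup M'$. The right-hand side is a down-set, so this is equivalent to $M^-\cup M\subseteq M'^-\cup M'$. Taking complements gives $M'^+\subseteq M^+$. The equivalence with $M^-\subseteq M'^-$ is symmetric. The sets $M^-$ and $M^+$ determine $M$, so $\le$ is a partial order. Its least and greatest elements are the set of minimal jobs and the set of maximal jobs, respectively. □

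*Proof (statement b))* A job of $M$ is not in $N^+$, and a job of $M'$ is not in $N^-$. □

*Proof (statement c))* The set $W=\mathcal J\setminus(M^-\cup M'^+)$ contains $M$ and $M'$. Extend $A$ to a maximal antichain $N$ of the suborder $W$. Let $v\in M^-$, say $v\prec u\in M$. The job $u$ is equal or comparable to some $u'\in N$, and $u'\prec u$ is impossible because $u'\notin M^-$. Hence $v\prec u\preceq u'$. Symmetrically, every job of $M'^+$ succeeds a job of $N$. So $N$ is a maximal antichain of $P$, and $N\subseteq W$ gives $M\le N\le M'$. □

*Proof (statement d))* By c), every antichain in $W$ is contained in $M$ or in $M'$. Thus $W=M\cup M'$, and any $u\in M\setminus M'$ and $v\in M'\setminus M$ are comparable. By (1), $u\prec v$. Moreover,
$$M'^-\setminus M^-=W\setminus M'=M\setminus M'. \tag{4}$$
The set $M'\setminus M$ is nonempty, and for any $v$ in it, $M\setminus M'$ is the set of predecessors of $v$ in $M$. So $M$ and $v$ determine $M'^-$, and hence $M'$. □

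*Proof (statement e))* A full sweep starts with the minimal jobs, ends with the maximal jobs, and has only elementary steps. Thus $M_0^-=M_r^+=\emptyset$. By (4), $M_r^-$ is the union of the sets $M_{i-1}\setminus M_i$. Every other job lies in $M_r$. □
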